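# The Variational Gap Governs the Cost of Riemannian Learning for Fixed-Form Variational Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for fixed-form variational Bayes (VB) usually grow polynomially with the dimension or with a condition number of the posterior. We show that the error of the approximation can replace both. Let the posterior be log-concave, and let the initial Gaussian approximation have Kullback–Leibler divergence at most $\Delta$ from it. Then the best Gaussian with any prescribed block structure can be found with $\tilde O(\Delta^2)$ evaluations of the free energy and its derivatives. Dimension, conditioning and accuracy enter only through logarithms. The exponent is optimal: every randomised algorithm needs $\Omega(\Delta^2/\log\Delta)$ evaluations on some such problem. The upper bound is attained by a deflated method in the Fisher geometry of the approximation. For latent Gaussian models, $\Delta$ need only bound the excess free energy over the best unrestricted Gaussian.

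**Keywords:** variational inference, Riemannian conjugate gradient, Gaussian approximation, deflation, oracle complexity

## 1. Introduction

Fixed-form VB turns inference in a non-conjugate model into a high-dimensional optimisation problem. Honkela et al. (2010) proposed solving it by conjugate gradients in the Fisher geometry of the approximation. Their Riemannian conjugate gradient (RCG) method was much faster than either natural gradients (Amari, 1998) or Euclidean conjugate gradients alone. Their theorem does not explain this. It is local, and it needs as many steps to square the error as there are variational parameters. They left the roles of the two ingredients to further analysis.

The difficulty is that a factorised approximation has a cheap metric precisely because it ignores posterior dependence. Why should that metric be a good guide to the free energy, and what does it cost to correct it?

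We answer both questions in terms of the divergence that VB minimises. For any posterior, an approximation with divergence $\Delta$ misjudges the curvature in the means along at most $\tilde O(\Delta^2)$ directions (Theorem 1). For log-concave posteriors, this leads to an algorithm that optimises means and covariances jointly with $\tilde O(\Delta^2)$ evaluations (Theorems 2 and 3). No algorithm has a smaller exponent (Theorem 4).

The main work lies in passing from curvature to complexity. The badly modelled directions move with the iterate, and the optimum may be exponentially far away along them. We prove that the Hessian at one suitably central point locates the optimum near a low-dimensional affine space, however distant the optimum is. A proximal step then produces a point that is central for twice the previous distance.

For strongly log-concave posteriors with condition number $\kappa$, earlier rates are polynomial in $\kappa$ or a variant of it. This holds for Gaussian approximations (Domke, 2020; Lambert et al., 2022; Diao et al., 2023) and for coordinate ascent (Arnese and Lacker, 2024; Lavenant and Zanella, 2024). With exact expectations, Park et al. (2026) obtain $O(\sqrt\kappa\log(1/\varepsilon))$ steps. For full-covariance natural gradients, Lai and Chen (2026) give global rates polynomial in an affine-invariant condition number, and local rates that trade this for a dependence on dimension. Cutting-plane methods avoid conditioning, but their cost is proportional to the number of parameters (Nemirovski and Yudin, 1983).

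The closest links between accuracy and speed concern Gaussian posteriors. Kaporin (1994) bounded linear conjugate gradient iterations by a quantity that is essentially a divergence between Gaussians (see Bock and Andersen, 2025). Goplerud et al. (2025) related the accuracy of factorised approximations to the rate of coordinate ascent. In the direction opposite to ours, Lacker et al. (2022) bound the mean-field error by the off-diagonal curvature.

Section 2 fixes the setting and Section 3 presents the algorithm. Sections 4 and 5 treat latent Gaussian models and hard posteriors, and Section 6 discusses the scope of the results. The proofs are in the appendices.

## 2. Background

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for vector, operator and Frobenius norms, and $\|\cdot\|_s$ for $L^s$ norms. The vector $z$ is standard Gaussian. The constants $c$, $C$ and those hidden in $O(\cdot)$ are absolute.

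### 2.1 Fixed-Form Variational Bayes

Let $V(\theta)=-\log p(X,\theta)$ for $\theta\in\mathbb R^d$, and let $p$ denote the posterior. The free energy is

$$\mathcal F(q)=E_q\{V+\log q\}=D_{\rm KL}(q\|p)-\log p(X).$$

Fix a partition of the coordinates into blocks. The family $\mathcal Q$ consists of the Gaussians $\mathcal N(m,\Sigma)$ with block-diagonal $\Sigma$, where each block is either free or frozen at its initial value. This covers mean-field, blockwise and full-covariance approximations. It also covers optimising the means under an arbitrary fixed covariance, which is the task of RCG in the Gaussian scheme of Honkela et al. (2010).

After a blockwise affine change of variables, the initial approximation is $q_0=\mathcal N(0,I)$. Our complexity parameter is a bound $\Delta\ge1$ on its *variational gap*:

$$D_{\rm KL}(q_0\|p)\le\Delta. \tag{1}$$

This implies the weaker condition

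$$\mathcal F(q_0)-\inf_{q\text{ Gaussian}}\mathcal F(q)\le\Delta. \tag{2}$$

Put $\mathcal K=\{q\in\mathcal Q:\mathcal F(q)\le\mathcal F(q_0)+\Delta\}$.

**Assumption A.** $V$ is finite, convex and square integrable under every $q\in\mathcal Q$. For some $B\ge d+\Delta+1$, every $q=\mathcal N(m,\Sigma)\in\mathcal K$ satisfies

$$|m|\le B,\qquad \|\Sigma\|\le B,\qquad E_q|\nabla V|^4\le B^4.$$

The scale $B$ and the accuracy $\varepsilon\in(0,1/3]$ will enter only through

$$\ell=\log(B/\varepsilon).$$

Neither smoothness nor strong convexity is required. If $\alpha I\preceq\nabla^2V\preceq\beta I$, then $B$ can be taken polynomial in $d,\Delta,\beta$ and $1/\alpha$. Indeed, $\mathcal F$ is then $\alpha$-strongly convex in $(m,\Sigma^{1/2})$, so $\mathcal K$ lies within $2\sqrt{\Delta/\alpha}$ of the best Gaussian. Under that Gaussian, the $\beta$-Lipschitz map $\nabla V$ has mean zero.

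Square integrability lets us differentiate the Gaussian density under the integral, so $\mathcal F$ is smooth. As in Honkela et al. (2010), we take it to be computable. One *evaluation* returns its value, its gradient and one Hessian–vector product at a chosen member of $\mathcal Q$.

### 2.2 Fisher Geometry of Gaussian Approximations

Around $q=\mathcal N(m,\Sigma)$ we use coordinates $x=(u,A)$, where $A$ is symmetric, block diagonal and zero on frozen blocks. The point $x$ represents the law $q_x$ of

$$\theta_x(z)=m+\Sigma^{1/2}(u+S_xz),\qquad S_x=I+A\succ0. \tag{3}$$

The Fisher metric at $q$ is $|x|^2=|u|^2+2\|A\|_F^2$. Gradients and distances in $x$ refer to this metric. Up to a constant,

$$\mathcal F(q_x)=U(x)-\log\det S_x,\qquad U(x)=E\,V(\theta_x(z)).$$

Both terms are convex when $V$ is convex (Challis and Barber, 2013).

To describe curvature at $q=\mathcal N(m,\Gamma\Gamma^T)$, define

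$$H=\Gamma^T(\nabla_m^2\mathcal F)\Gamma,\qquad Q(u,Y)=\frac{d^2}{dt^2}\Big|_{t=0}E\,V\big(m+\Gamma(z+tu+tYz)\big),$$

where $Y$ is any square matrix. The choice of $\Gamma$ only rotates these objects. The Riemannian gradient step for the means is a Newton step when $H=I$.

## 3. Deflated Riemannian Learning for Fixed-Form VB

Our starting point needs no convexity.

**Theorem 1.** *Let $p$ be any posterior, and let $q$ be a Gaussian with $\|\log(q/p)\|_{L^2(q)}\le b$, where $b\ge e^2$. Put $a=2+D_{\rm KL}(q\|p)$. Then*

$$\|H-I\|_F\le Ca\log b,\qquad |Q(u,Y)|\le Ca\,(\log b)^2\,(|u|^2+\|Y\|_F^2).$$

Thus only $O(a^2\log^2b)$ eigenvalues of $H$ lie outside $[3/4,5/4]$. On a quadratic objective, conjugate gradients benefit from such a spectrum (Axelsson and Lindskog, 1986). For the free energy itself, we identify the outlying directions and search along them without restriction. This is a nonlinear form of deflation (Nicolaides, 1987).

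The algorithm runs in cycles and refreshes the metric at each restart. Within a cycle it works with

$$\Phi(x)=\mathcal F(q_x)+32\Delta\sum_i\big(|\lambda_i(A)|-\tfrac14\big)_+^2,$$

where the $\lambda_i(A)$ are the eigenvalues of $A$. The sum is the squared Frobenius distance from $A$ to the convex set $\{\|A\|\le1/4\}$. The parameters, with suitable absolute constants, are

$$k=\min\{d,\lceil C\Delta^2\ell^2\rceil\},\quad L=C\Delta\ell^2,\quad \mu=c/L,\quad J=\lceil C\ell\rceil,\quad \eta=(\varepsilon/B)^C.$$

**Algorithm 1.** Start from $q=q_0$ and repeat the following cycle $\lceil16\ell^2\rceil$ times.

1. Raise every eigenvalue of $\Sigma$ below $B^{-2}$ to $B^{-2}$. Set up the coordinates (3) at $q$, and put $x_0=0$.
2. For $t=0,\dots,J-1$:
   - Write $S=S_{x_t}$ and $H=S\,\nabla_u^2\Phi(x_t)\,S$. Draw a standard Gaussian $d\times k$ matrix $\Omega$ and form
   $$W=\{(Sw,0):w\in\operatorname{range}((H-I)^J\Omega)\}.$$
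   - Find $x_{t+1}$ that minimises
   $$\Psi(x)=\Phi(x)+\tfrac\mu2\operatorname{dist}(x-x_t,W)^2$$
   to accuracy $\eta$ and satisfies $\Psi(x_{t+1})\le\Psi(x_t)$.
3. Set $q=q_{x_J}$.

### 3.1 The Inner Search

We minimise $\Psi$ by repeatedly halving a bound $\tau$ on the error, from $\tau=\Delta$ down to $\eta$. Each halving starts from the best point $w_0$ found so far and uses one of two searches.

*Conjugate gradient search.* Let $w_1$ minimise $\Psi$ on $w_0+W$. With $g_i=\nabla\Psi(w_i)$, let $w_{i+1}$ minimise $\Psi$ on $w_0+W+\operatorname{span}(g_1,\dots,g_i)$. Take $\lceil6\sqrt{L/\mu}\rceil$ steps. This is RCG with its line search widened to the stored directions.

*Centre-of-gravity search.* Put

$$n=\lceil C(k+L/\mu)\ell\rceil,\qquad \sigma^2=\frac{\tau}{4L\log 2n},\qquad R=4B^2.$$

Let $\pi$ be the Gaussian on $x$-space with mean $w_0$, variance $R^2$ along $W$ and variance $\sigma^2$ along $W^\perp$. Make $n$ cuts, each through the centroid of $\pi$ restricted to the half-spaces kept so far. If the centroid has $\|A\|>1/2$, keep a half-space containing $\{\|A\|\le1/2\}$. Otherwise evaluate $\Psi$ there and keep the downhill half-space. Return the best of $w_0$ and the evaluated points.

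**Theorem 2.** *Under Assumption A and (1), Algorithm 1 returns $q$ with $\mathcal F(q)\le\min_{\mathcal Q}\mathcal F+\varepsilon$ with probability at least $1-\varepsilon$.*

*(i) With the conjugate gradient search, it uses $O(\Delta^2\ell^6)$ Hessian–vector products, and $O(\Delta\ell^6)$ gradients and subspace minimisations.*

*(ii) With the centre-of-gravity search, it uses $O(\Delta^2\ell^9)$ evaluations in total.*

### 3.2 Computational Considerations

The matrix $H$ is used only through products. Part (i) treats subspace minimisation as a primitive, like an exact line search. Part (ii) counts every access to the model. By symmetry, each centroid lies in $w_0$ plus the span of $W$ and the normals of the earlier cuts, so finding it is a problem in $\tilde O(\Delta^2)$ dimensions. We assume exact arithmetic and have not optimised the powers of $\ell$.

## 4. Case Study: Latent Gaussian Models

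The divergence in (1) measures both the dependence that $\mathcal Q$ ignores and the non-Gaussian shape of the posterior. The second part often grows with the number of latent variables. It does not affect the cost when

$$V(\theta)=\sum_{i=1}^{N}\varphi_i(a_i^T\theta),\qquad N\le B, \tag{4}$$

with convex $C^2$ functions $\varphi_i$. This form includes Gaussian priors combined with logistic, probit or Poisson likelihoods, as in the setting of Opper and Archambeau (2009).

**Theorem 3.** *Let Assumption A hold, with $V\in C^2$ and $E_q\|\nabla^2V\|^2\le B^2$ on $\mathcal K$. Suppose that $V$ has the form (4), or that the whole covariance is frozen. Then Theorem 2 holds with (2) in place of (1).*

For example, let $V=\sum_jV_j(\theta_0,\theta_j)$ have the form (4), with $g$ global parameters $\theta_0$ and $\alpha I\preceq\nabla^2V\preceq\beta I$. Let $\mathcal Q$ factorise over $\theta_0,\theta_1,\dots$. The best Gaussian has precision $E\nabla^2V$, so its local blocks are independent given $\theta_0$. Give these blocks their conditional covariances, and give $\theta_0$ the covariance $I/\beta$, independently of them. This raises $EV$ by at most $g/2$ and lowers the entropy by at most $(g/2)\log(\beta/\alpha)$. Hence any start within $\tilde O(g)$ nats of the optimum in $\mathcal Q$ leads to convergence in $\tilde O(g^2)$ evaluations. The number of local blocks enters only logarithmically.

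## 5. Case Study: Hard Posteriors

Two classical examples show that the gap does not give a polynomial bound for either ingredient of RCG alone.

First take a bivariate Gaussian posterior whose precision has unit diagonal and off-diagonal entry $\rho$. Start the mean-field approximation with the optimal covariance $I$, one nat above the optimum, and with its gradient along an axis. Then $\Delta=1-\frac12\log(1-\rho^2)$. Riemannian gradient descent with exact line search coincides with coordinate updates and multiplies the excess free energy by $\rho^2$ per step. Halving the excess takes order $e^{2\Delta}$ steps. Here $\log B=O(\Delta)$, so the bound of Theorem 2 is polynomial in $\Delta$.

Second, for factorised Gaussian posteriors with the correct initial covariance and $\Delta=1$, Euclidean conjugate gradients can need order $\min(d,\sqrt\kappa)$ steps. This is the sharpness of the Chebyshev bound (Greenbaum, 1979).

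The next result applies to all methods.

**Theorem 4.** *There are constants $c,C$ such that the following holds for all large $d$. Let $\Delta=C\sqrt{d\log d}$, $B=d^C$ and $\varepsilon=d^{-8}$, and let the covariance be frozen. Suppose a randomised algorithm makes at most $n$ evaluations and, for every posterior satisfying Assumption A and (1), returns an $\varepsilon$-optimal approximation with probability at least $2/3$. Then*

$$n\ge c\,\Delta^2/\log\Delta.$$

In this regime $\ell=O(\log\Delta)$, so Theorems 2(ii) and 4 match up to logarithms. The hard posterior surrounds a random quadratic with a steep convex wall. The wall reduces the gap to about $\sqrt d$ and gives the algorithm no additional information.

## 6. Discussion

The results assign separate roles to the two ideas in RCG. The Fisher metric models the curvature in the means along all but $\tilde O(\Delta^2)$ directions, and stored search directions handle the rest. Since $\Delta$ is measured in free energy, a start that scores better on the VB objective also has a better complexity bound.

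The scope has four limits:

- The gap is measured at the start. The bound improves on cutting-plane methods when $\Delta^2$ is well below the number of variational parameters.
- Theorem 1 applies to Gaussian approximations in non-convex models, but Theorems 2 and 3 need log-concavity. They also concern Algorithm 1 rather than the Polak–Ribière recurrence.
- The lower bound uses a frozen covariance. We do not know whether the exponent is optimal for each block structure separately.
- Access to expectations matters. With only pointwise derivatives of $V$, Park et al. (2026) show that $\kappa^{1-o(1)}$ queries can be necessary even when the initial excess free energy is bounded.

## Appendix A. Convergence of the Deflated Algorithm

### A.1 Curvature

We use Gaussian hypercontractivity: a polynomial $P$ of degree at most $j$ satisfies $\|P\|_s\le(s-1)^{j/2}\|P\|_2$ for $s\ge2$. The following consequence is the standard argument for level-$j$ inequalities (O'Donnell, 2014).

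**Lemma 5.** *Let $\|f\|_1\le a$ and $\|f\|_2\le ae^s$, with $s\ge2$. Then $|E\,fP|\le e^2a\|P\|_s$ for every $P$. If $P$ is a polynomial of degree at most $j$, then $|E\,fP|\le e^2a\,s^{j/2}\|P\|_2$.*

**Proof** Interpolation gives $\|f\|_{s/(s-1)}\le\|f\|_1^{1-2/s}\|f\|_2^{2/s}\le e^2a$. Apply Hölder's inequality and hypercontractivity. ∎

**Proof of Theorem 1** Change variables so that $q=\mathcal N(0,I)$. Then $V=|z|^2/2+f+\text{const}$, where $f=\log(q/p)$. Since $Ef_-\le Ee^{-f}\le1$, we have $\|f\|_1=Ef+2Ef_-\le a$.

Differentiating the density gives $H-I=E\{f\,(zz^T-I)\}$. For symmetric $Z$, the polynomial $z^TZz-\operatorname{tr}Z$ has $L^2$ norm $\sqrt2\|Z\|_F$. Lemma 5 with $s=\log b$ proves the first bound.

Now put $Z=Y+Y^T$. The law of $z+tu+tYz$ is $\mathcal N(tu,\,I+tZ+t^2YY^T)$. Differentiating its characteristic function twice shows that its density relative to $q$ has second derivative

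$$P=\langle \mathrm{He}_2,uu^T+YY^T\rangle+\langle \mathrm{He}_3,u\otimes Z\rangle+\tfrac14\langle \mathrm{He}_4,Z\otimes Z\rangle$$

at $t=0$, where $\mathrm{He}_j$ is the $j$th Hermite tensor. Since $\|\langle \mathrm{He}_j,T\rangle\|_2\le\sqrt{j!}\,\|T\|_F$, we have $\|P\|_2\le C(|u|^2+\|Y\|_F^2)$. Finally $Q(u,Y)=|u|^2+\|Y\|_F^2+E\,fP$, and Lemma 5 applies with $j=4$. ∎

Under (1) and Assumption A, every $q\in\mathcal K$ has divergence at most $2\Delta$. The Gaussian Poincaré inequality gives $\operatorname{Var}_qV\le B^3$, and $\operatorname{Var}_q\log q=d/2$. Thus $\|\log(q/p)\|_2\le B^{O(1)}$, and Theorem 1 yields the following property.

**(P)** For every $q\in\mathcal K$, at most $k$ eigenvalues of $H$ lie outside $[3/4,5/4]$, and $Q(u,Y)\le C\Delta\ell^2(|u|^2+\|Y\|_F^2)$.

The rest of this appendix uses only (P), (2) and Assumption A. When the whole covariance is frozen, it uses (P) only for $Y=0$. We subtract a constant so that the infimum of $\mathcal F$ over all Gaussians is zero, and write $F_0=\mathcal F(q_0)\le\Delta$.

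### A.2 The Objective of One Cycle

Let $q\in\mathcal K$, and let $\Sigma$ have eigenvalue $s^2$ with unit eigenvector $v$ in a free block. Then

$$\partial\mathcal F/\partial s=E\{\langle\nabla V,v\rangle\langle z,v\rangle\}-1/s\le B-1/s.$$

So step 1 of the algorithm cannot increase $\mathcal F$. By compactness, it also follows that $\mathcal F$ has a minimiser $q^*$ in $\mathcal Q$ with $B^{-2}I\preceq\Sigma^*\preceq BI$. Step 2 gives $\Phi(x_{t+1})\le\Psi(x_{t+1})\le\Phi(x_t)$. Hence $\mathcal F$ never increases from one cycle to the next.

Fix a cycle, and let $K=\{x:\Phi(x)\le F_0+\Delta\}$. On $K$ the penalty is at most $2\Delta$, so $\|A\|\le1/2$. Also $q_x\in\mathcal K$ there, and $\|\Sigma^{-1/2}\|\le B$. Thus $K$ is convex and compact, with diameter at most $R=4B^2$.

At $x\in K$, the second derivative of $U$ along $(u,A')$ is $Q(S_x^{-1}u,S_x^{-1}A')$, computed at $q_x$. The second derivative of $-\log\det S_x$ lies between $\frac49\|A'\|_F^2$ and $4\|A'\|_F^2$. The penalty has an $O(\Delta)$-Lipschitz gradient. By (P), we may therefore fix $L=C\Delta\ell^2$ so that it bounds both $\nabla^2U$ and the Lipschitz constant of $\nabla\Phi$ on $K$.

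Let $G$ be either $\Phi$ or $\Psi$, and suppose $G(x)\le F_0$. Since $\mu\le L$,

$$G(x+h)\le G(x)+\langle\nabla G(x),h\rangle+L|h|^2 \tag{5}$$

holds along any segment from $x$ on which the right side stays below $F_0+\Delta$, because such a segment cannot leave $K$. In particular, a gradient step lowers $G$ by at least $|\nabla G(x)|^2/(4L)$. Hence

$$|\nabla G(x)|^2\le4L\,(G(x)-\min G). \tag{6}$$

Let $x^*$ minimise $\Phi$, and put $\delta=\Phi(0)-\Phi(x^*)\le\Delta$.

**Lemma 6.** *If $q$ is the centre of the coordinates, then $\delta\ge(\mathcal F(q)-\mathcal F(q^*))/(8\ell)$.*

**Proof** Write $q^*$ in these coordinates as $(u,e^\Lambda-I)$. The eigenvalues of $e^{2\Lambda}=\Sigma^{-1/2}\Sigma^*\Sigma^{-1/2}$ lie in $[B^{-3},B^3]$, so $\|\Lambda\|\le3\ell/2$. For $s=1/(8\ell)$, the penalty therefore vanishes at $y=(su,e^{s\Lambda}-I)$.

The commuting positive matrices $e^{s\Lambda}\preceq(1-s)I+se^\Lambda$ have ordered squares. Enlarging a Gaussian covariance cannot decrease the expectation of a convex function. Together with convexity of $U$, this gives

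$$U(y)\le(1-s)U(0)+sU(u,e^\Lambda-I).$$

Also $\log\det e^{s\Lambda}$ is linear in $s$. Thus $\Phi(y)\le(1-s)\mathcal F(q)+s\mathcal F(q^*)$. ∎

If $q$ is already $\varepsilon$-optimal, it remains so. In Sections A.3 and A.4 we may therefore assume $\delta\ge\varepsilon/(8\ell)$.

### A.3 Localisation by a Single Hessian

Write $D_G(y,x)=G(y)-G(x)-\langle\nabla G(x),y-x\rangle$. For $x\in K$, put $H_x=S_x\nabla_u^2\Phi(x)S_x$. Let $W_0(x)$ consist of the vectors $(S_xw,0)$ with $w$ in the span of the eigenvectors of $H_x$ whose eigenvalues are at most $1/2$.

Hessians of Gaussian convolutions of convex functions are known to be stable on small balls (Jambulapati et al., 2024). Methods based on such stability pay a power of the distance to the optimum (Carmon et al., 2020; Doikov, 2023). The next estimate depends on that distance only through $\ell$.

**Lemma 7.** *If $\Phi(x),\Phi(y)\le\Phi(0)$ and $D_\Phi(y,x)\le3\delta$, then*

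$$\operatorname{dist}(y-x,W_0(x))^2\le CL\delta.$$

**Proof** Define

$$D(z)=V(\theta_y(z))-V(\theta_x(z))-\langle\nabla V(\theta_x(z)),\theta_y(z)-\theta_x(z)\rangle.$$

Convexity gives

$$0\le D\le|\nabla V(\theta_y)-\nabla V(\theta_x)|\,|\theta_y-\theta_x|,$$

so $\|D\|_2\le B^{O(1)}$ by Assumption A. Since $\Phi-U$ is convex, $\|D\|_1=ED=D_U(y,x)\le3\delta$. Lemma 5 with $j=1$ and $s=O(\ell)$ now gives

$$|E\,zD(z)|\le C\delta\sqrt\ell\le C\sqrt{L\delta}. \tag{7}$$

Shifting $z$ by $v$ shifts the two means:

$$E\,D(z+v)=D_U\big(y+(S_yv,0),\;x+(S_xv,0)\big).$$

Differentiate at $v=0$. Write $y-x=(S_xw,A')$ and $g_x=\nabla_uU(x)=\nabla_u\Phi(x)$. The result is

$$E\,zD(z)=S_y(g_y-g_x)-H_xw-r,\qquad r=S_x\big[\nabla^2U(x)(0,A')\big]_u. \tag{8}$$

By (6), $|g_x|,|g_y|\le2\sqrt{L\delta}$. Strong convexity of $-\log\det$ on $K$ gives $\frac29\|A'\|_F^2\le3\delta$. The Cauchy–Schwarz inequality for the positive semidefinite form $\nabla^2U(x)$ then gives

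$$|\langle v,r\rangle|\le C\sqrt{v^TH_xv}\,\sqrt{L\delta}\qquad\text{for all }v.$$

Let $e$ be a unit vector in the span of the eigenvectors with eigenvalues above $1/2$. Choose $v$ in that span with $H_xv=e$. Then $|v|\le2$ and $v^TH_xv\le2$. Pairing (8) with $v$ and using (7) gives $|\langle e,w\rangle|\le C\sqrt{L\delta}$. With the bound on $A'$ and $\|S_x\|\le3/2$, this proves the lemma. ∎

The computed space $W$ approximates $W_0(x_t)$ by the usual analysis of subspace iteration (Halko et al., 2011). Let the columns of $U_1$ be $k$ orthonormal eigenvectors of $H-I$ with eigenvalues of largest modulus. By (P), the other eigenvalues have modulus at most $1/4$. Put $\Omega_1=U_1^T\Omega$.

A unit vector $v$ in the spectral subspace $\{H\le1/2\}$ equals $(H-I)^Jv'$ for some $v'$ in that subspace with $|v'|\le2^J$. The vector $\Omega\Omega_1^{-1}U_1^Tv'$ has projection $v'$ on the range of $U_1$. Therefore

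$$\big|(H-I)^J\Omega\,\Omega_1^{-1}U_1^Tv'-v\big|\le2^{-J}\|\Omega\|\,\|\Omega_1^{-1}\|.$$

A standard Gaussian $k\times k$ matrix satisfies $\Pr(\|\Omega_1^{-1}\|>s)\le C\sqrt k/s$ (Edelman, 1988), and $E\|\Omega\|^2\le dk$. So, with probability at least $1-\varepsilon$, we have $\|\Omega\|\|\Omega_1^{-1}\|\le(B/\varepsilon)^{O(1)}$ in all $O(\ell^3)$ draws. We work on this event.

Since $|y-x_t|\le R$, taking the constant in $J$ large enough makes the error from replacing $W_0(x_t)$ by $W$ at most $\sqrt\delta$. Whenever Lemma 7 applies to $(y,x_t)$, we thus have

$$\operatorname{dist}(y-x_t,W)^2\le C_1L\delta \tag{9}$$

for an absolute constant $C_1\ge1$. Fix $\mu=1/(C_1L)$.

### A.4 Doubling the Distance

Lemma 7 cannot be applied directly to $(x^*,0)$, because $D_\Phi(x^*,0)$ may be far larger than $\delta$. We approach $x^*$ through the points $y_t=2^{t-J}x^*$.

**Lemma 8.** *For $0\le t\le J$, we have $\langle\nabla\Phi(x_t),x_t-y_t\rangle\le\delta/2$. Consequently $\Phi(x_J)\le\Phi(0)-\delta/2$.*

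**Proof** For $t=0$, inequality (6) bounds the left side by $2\sqrt{L\delta}\,2^{-J}R$. This is at most $\delta/2$ if the constant in $J$ is large enough.

Assume the claim for $t$. Since $y_{t+1}=2y_t$, convexity gives

$$\begin{aligned}\langle\nabla\Phi(x_t),x_t-y_{t+1}\rangle&=2\langle\nabla\Phi(x_t),x_t-y_t\rangle-\langle\nabla\Phi(x_t),x_t\rangle\\&\le\delta+\Phi(0)-\Phi(x_t)\le2\delta.\end{aligned}$$

Also $\Phi(y_{t+1})\le\Phi(0)\le\Phi(x_t)+\delta$. Hence $D_\Phi(y_{t+1},x_t)\le3\delta$, and (9) holds with $y=y_{t+1}$.

Let $\Pi$ project onto $W^\perp$, and put $a=\Pi(x_{t+1}-x_t)$ and $b=\Pi(y_{t+1}-x_t)$. Then $\nabla\Phi(x_{t+1})=\nabla\Psi(x_{t+1})-\mu a$, and $|\nabla\Psi(x_{t+1})|\le2\sqrt{L\eta}$ by (6). It follows that

$$\langle\nabla\Phi(x_{t+1}),x_{t+1}-y_{t+1}\rangle\le2R\sqrt{L\eta}+\mu\langle a,b-a\rangle\le2R\sqrt{L\eta}+\frac{\mu|b|^2}4.$$

The last term is at most $\delta/4$ by (9). The first is at most $\varepsilon/(32\ell)\le\delta/4$ by the choice of $\eta$. This completes the induction.

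Finally $y_J=x^*$, so convexity gives $\Phi(x_J)-\Phi(x^*)\le\delta/2$. ∎

### A.5 Cost of the Inner Search

Both arguments below adapt classical ones (Nemirovski and Yudin, 1983). The second uses Grünbaum's inequality for log-concave probability measures: every half-space containing the centroid has mass at least $1/e$ (Lovász and Vempala, 2007).

**Lemma 9.** *Let $\eta\le\tau\le\Delta$, $\Psi(w_0)\le F_0$ and $\Psi(w_0)-\min\Psi\le\tau$. Each search of Section 3.1 returns a point that is no worse than $w_0$ and has error at most $\tau/2$.*

**Proof** Let $w^*$ minimise $\Psi$. The quadratic term in $\Psi$ gives

$$|\Pi(w_0-w^*)|^2\le2\tau/\mu. \tag{10}$$

In the conjugate gradient search, the $g_i$ are orthogonal to each other and to $W$, and $g_i\perp w_i-w_0$. Suppose that $w_1,\dots,w_n$ all have error above $\tau/2$. Convexity gives $\langle g_i,w_0-w^*\rangle>\tau/2$. Bessel's inequality and (10) then give $\sum_i|g_i|^{-2}\le8/(\mu\tau)$. Each step does at least as well as a gradient step, so $\sum_i|g_i|^2\le4L\tau$. By Cauchy–Schwarz, $n^2\le32L/\mu$. Hence the prescribed number of steps suffices.

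In the centre-of-gravity search, suppose that every evaluated centroid has error above $\tau/2$. By (5), all points within $\sqrt{\tau/(2L)}$ of $w^*$ lie in $K$ and have error at most $\tau/2$. Every cut keeps this ball. So each cut removes mass at most $1/(2n)$ from $\nu=\mathcal N(w^*,\sigma^2I)$.

The final region $Z$ thus has $\nu(Z)\ge1/2$, while Grünbaum's inequality gives $\pi(Z)\le(1-1/e)^n$. Apply the data-processing inequality to the event $Z$, and then use the formula for the divergence between Gaussians together with (10):

$$\frac n5-\log2\le D_{\rm KL}(\nu\|\pi)\le\frac{4L}{\mu}\log2n+\frac12+k\log\frac R\sigma.$$

Both logarithms on the right are $O(\ell)$. This is a contradiction when the constant in $n$ is large enough. ∎

**Proof of Theorem 2** By Lemmas 6 and 8, each cycle multiplies an excess free energy above $\varepsilon$ by at most $1-1/(16\ell)$. After $\lceil16\ell^2\rceil$ cycles, the excess is at most $\max(\varepsilon,\Delta e^{-\ell})=\varepsilon$.

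There are $O(\ell^3)$ proximal steps in total. Each uses $Jk=O(\Delta^2\ell^3)$ products to form $W$, followed by $O(\ell)$ halvings. One halving takes $O(L)=O(\Delta\ell^2)$ conjugate gradient steps, or $O((k+L^2)\ell)=O(\Delta^2\ell^5)$ evaluations in the centre-of-gravity search. ∎

## Appendix B. Derivation for Latent Gaussian Models

**Proof of Theorem 3** It suffices to derive (P) from (2). Fix $q\in\mathcal K$ and change variables so that $q=\mathcal N(0,I)$. Then $H=E\nabla^2V$, and $\|\nabla^2V\|$ has $L^2$ norm at most $B^2$.

Let $P$ project onto $r$ orthonormal eigenvectors of $H$ whose eigenvalues are either all below $3/4$ or all above $5/4$. Put

$$\chi=\operatorname{tr}(P\nabla^2V)\ge0,\qquad q_s=\mathcal N(0,(I-sP)^{-1}),\qquad h(s)=E_{q_s}\chi.$$

With $a=\max(h(0),r)$, we have $|h(0)-r|\ge a/5$.

The density ratio is $\rho_s=q_s/q=(1-s)^{r/2}e^{s|Pz|^2/2}$. Let $|s|\le s_0=c_0/(\ell\sqrt r)$, where $c_0$ is a small constant. Then $\log\rho_s=\frac s2(|Pz|^2-r)+O(rs^2)$, so hypercontractivity gives $\|\log\rho_s\|_{4\ell}\le Cc_0$. Also

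$$E\rho_s^{4\ell}=(1-s)^{2\ell r}(1-4\ell s)^{-r/2}\le2.$$

Since $|\rho-1|\le|\log\rho|(1+\rho)$, it follows that $\|\rho_s-1\|_{2\ell}\le Cc_0$. We have $\|\chi\|_1\le a$ and $\|\chi\|_2\le aB^2$. For small enough $c_0\le1/16$, Lemma 5 therefore gives $|h(s)-h(0)|\le a/16$.

Let $v=1/(1-s)$ be the variance along the range of $P$. The heat equation gives

$$\frac{d\mathcal F(q_s)}{dv}=\tfrac12\big(h(s)-r(1-s)\big).$$

The bracket differs from $h(0)-r$ by at most $a/8$. So the derivative has constant sign and modulus at least $3a/80$ for $|s|\le s_0$. Moving downhill lowers $\mathcal F$ by at least $ca/(\ell\sqrt r)$. By (2), no Gaussian is more than $2\Delta$ below $q$. Hence

$$\max\{\operatorname{tr}(PH),r\}\le C\Delta\ell\sqrt r.$$

This gives $r\le C\Delta^2\ell^2$. Taking $r=1$ gives $\|H\|\le C\Delta\ell$. Since $Q(u,0)=u^THu$, the case of a frozen covariance is proved.

Under (4), write $\nabla^2V=\sum_i\chi_i(z)e_ie_i^T$, with fixed unit vectors $e_i$ and $0\le\chi_i\le\|\nabla^2V\|$. Then

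$$Q(u,Y)=\sum_iE\{\chi_i\gamma_i^2\},\qquad\gamma_i=e_i^T(u+Yz).$$

Each $\gamma_i$ is Gaussian, so $\|\gamma_i^2\|_2\le\sqrt3\,E\gamma_i^2$. Apply Lemma 5 with $a=E\chi_i+1/B$, $s=3\ell$ and $j=2$. Since $N\le B$,

$$Q(u,Y)\le C\ell\sum_i\Big(E\chi_i+\frac1B\Big)e_i^T(uu^T+YY^T)e_i\le C\ell(\|H\|+1)(|u|^2+\|Y\|_F^2).$$

This proves (P). ∎

## Appendix C. Derivation of the Lower Bound

We prove Theorem 4 by reduction from matrix–vector queries. The use of Wishart matrices and their Schur complements follows Braverman et al. (2020).

### C.1 The Posterior

Let $d^{-3}I\preceq T\preceq I$, and put

$$\lambda=\sqrt{(\log d)/d},\qquad N=I-T,\qquad M=N(I+\lambda N)^{-1},\qquad b=d^{-3}e_1.$$

Define the convex potential

$$V(\theta)=\tfrac12\theta^TT\theta-\tfrac12\operatorname{tr}T-b^T\theta+w(\theta),\qquad w(\theta)=\frac{\varepsilon\,e^{\lambda\theta^TM\theta/2}}{\sqrt{\det(I+\lambda N)}}.$$

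For symmetric $Z\prec I$ and $\theta\sim\mathcal N(m,I)$,

$$Ee^{\theta^TZ\theta/2}=\det(I-Z)^{-1/2}\,e^{m^TZ(I-Z)^{-1}m/2}. \tag{11}$$

Since $I-\lambda M=(I+\lambda N)^{-1}$, this gives

$$\mathcal F(m)=\tfrac12m^TTm-b^Tm+\varepsilon e^{\lambda m^TNm/2}-\tfrac d2\log(2\pi e). \tag{12}$$

Thus two products with $T$ simulate one evaluation exactly.

### C.2 The Gap and the Scale

Put $f=-\frac12\theta^TN\theta-b^T\theta+w(\theta)$. Then

$$D_{\rm KL}(q_0\|p)=E_{q_0}f+\log E_{q_0}e^{-f},\qquad E_{q_0}f=\varepsilon-\tfrac12\operatorname{tr}N.$$

Write $w=\varepsilon e^{\lambda(s-s_0)}$, where $s=\theta^TM\theta/2$ and $s_0=\log\det(I+\lambda N)/(2\lambda)\le\frac12\operatorname{tr}N$. Using $N\preceq(1+\lambda)M$ and maximising over $s$, we obtain

$$-f\le b^T\theta+\frac{1+\lambda}2\operatorname{tr}N+\frac2\lambda\log\frac2{\lambda\varepsilon}.$$

Hence

$$D_{\rm KL}(q_0\|p)\le\varepsilon+\frac{|b|^2}2+\frac{\lambda d}2+\frac2\lambda\log\frac2{\lambda\varepsilon}=O(\sqrt{d\log d}),$$

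which is (1).

The first two terms of (12) sum to at least $-1$. On $\mathcal K$ we therefore have $|m|\le d^{O(1)}$ and $e^{\lambda m^TNm/2}\le(\Delta+2)/\varepsilon$. Apply (11) with $Z=8\lambda M\preceq I/2$. Using $-\log(1-x)\le x+x^2$ on $[0,1/2]$, together with $\log\det(I+\lambda N)\ge\lambda\operatorname{tr}M$ and $M\preceq N$, we get

$$E_qw^8\le\varepsilon^8\exp(32\lambda^2d+8\lambda m^TNm).$$

This is finite for all $m$, and at most $d^{O(1)}$ on $\mathcal K$. Since $\nabla V=T\theta-b+\lambda wM\theta$, Assumption A holds with $B=d^{O(1)}$.

### C.3 The Reduction

Let $T=GG^T/(9d)$, where $G$ is a standard Gaussian $d\times\nu$ matrix and $\nu\in\{d,d+19\}$. For large $d$, we have $d^{-3}I\preceq T\preceq I$ with probability at least $0.99$. This follows from the bound on Gaussian inverses used in Section A.3 and from $\|G\|/\sqrt d\to2$ in probability. Run the algorithm on (12), stopping after $n$ evaluations.

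On this event $|T^{-1}b|\le1$, so the exponential term of (12) is at most $2\varepsilon$ at $m=T^{-1}b$. Any $\varepsilon$-optimal output $\hat m$ therefore satisfies

$$b^TT^{-1}b-6\varepsilon\le2b^T\hat m-\hat m^TT\hat m\le b^TT^{-1}b.$$

Now $b^TT^{-1}b=9d^{-5}/\xi$ with $\xi\sim\chi^2_{\nu-d+1}$. One further product with $T$ thus estimates $1/\xi$ to within $d^{-3}$.

We have $\Pr(\chi_1^2\le7)\ge0.99$ and $\Pr(\chi_{20}^2\ge8)\ge0.99$. Comparing the estimate with $2/15$ identifies $\nu$ with probability at least $0.98\cdot\frac23>0.65$ under either value. So the two laws of the transcript of $2n+1$ products are at total variation distance at least $0.3$.

It remains to bound this distance from above. Fix the random seed. By linearity, we may assume that the queries are orthonormal. In a basis beginning with the first query, the Wishart matrix $S=GG^T$ splits into three independent parts:

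- the entry $S_{11}\sim\chi^2_\nu$;
- the standard Gaussian vector $S_{21}/\sqrt{S_{11}}$;
- the Schur complement, which is Wishart in dimension $d-1$ with $\nu-1$ degrees of freedom.

The first answer reveals exactly the first two parts. Later queries are equivalent to queries to the Schur complement, whose law is rotation invariant. By induction, the transcript is a function, not depending on $\nu$, of independent standard Gaussian vectors and variables $\chi^2_{\nu-j}$ for $0\le j\le2n$.

Taylor's formula for $\log\Gamma$ gives $D_{\rm KL}(\chi^2_r\|\chi^2_{r+19})=O(1/r)$. If $2n+1\le d/2$, the divergence between the transcripts is thus $O((n+1)/d)$. Pinsker's inequality bounds their distance by $C\sqrt{(n+1)/d}$, which must be at least $0.3$. In either case $n\ge cd$, and $d$ is of order $\Delta^2/\log\Delta$. ∎
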